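# Trading Channels for Space: Sharp Width Bounds for Convolutional Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Koren and Lanthaler proved that a convolutional neural operator with a full field of view is universal, provided that its number of channels may grow with the accuracy. We bound this number and show that often it need not grow at all. Under their hypothesis, with a mild regularity condition on non-periodic domains, $O(\epsilon^{-d/s})$ channels approximate every Lipschitz operator on the unit ball of $C^s$ to accuracy $\epsilon$. The constant is independent of the kernels and the depth, and the exponent is sharp. In dimension $d\ge2$, appending one damped state space layer to *any* factorized architecture with a full field of view makes it universal with *eight channels*, for scalar outputs and activations such as ReLU or GELU. Three layers with a Gaussian kernel need only five channels. In both cases the hidden layers are fixed once and for all. Only the pointwise lifting and projection networks, whose size we do not bound, depend on the target. At fixed depth and number of modes, our bounds separate the Fourier neural operator, its factorized variant and the state space neural operator.

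## 1 Introduction

Convolutional neural operators (NOs) approximate maps between function spaces by alternating convolutions with pointwise nonlinearities. Examples are the Fourier neural operator (FNO; Li et al., 2021), the factorized FNO (F-FNO; Tran et al., 2023), and the spatial part of the state space neural operator (SS-NO; Koren and Lanthaler, 2026).

Koren and Lanthaler (2026, Theorem 4.1) cover all three with one criterion: an architecture is universal if it has a full field of view. The depth and the spatial shape of the kernels can be prescribed. The number of channels, however, comes from the Stone–Weierstrass theorem and is not controlled. The criterion therefore does not say how many fields must pass through the convolutions, and it does not distinguish the three architectures.

We address both points. We first give an explicit width bound that holds uniformly over the kernels. We then prove that for two broad classes of prescribed kernels, **the width, the depth and all hidden weights can be fixed simultaneously**. The idea is to store different features at different places in the domain, so that they share a channel. Lower bounds show that this is impossible for FNO and F-FNO with a fixed number of modes. For SS-NO in dimension $d\ge2$, they show that exactly $d+1$ layers are needed.

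## 2 Related Work

### 2.1 Universality of Neural Operators

Universal approximation of operators goes back to Chen and Chen (1995). Kovachki et al. (2021) prove it for FNO, with error bounds. Lanthaler et al. (2023) show that a single spatial average provides enough nonlocality. The closest work is Koren and Lanthaler (2026), who allow general prescribed kernels, and we reuse their point-separation and linearization ideas. In these results the width grows with the accuracy. The axial construction of Cheng et al. (2026) also reserves separate channels for separate features. Bendahi et al. (2026) study the stability and discretization error of SS-NO.

### 2.2 Narrow Networks and Lower Bounds

Kidger and Lyons (2020) obtain universality at bounded width by letting the depth grow. Yu et al. (2021) do the same for operator networks with truncated inputs. Our depth stays fixed. Universality with fixed internal weights has been studied for transformers (Liu et al., 2026).

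Our lower bounds use the Borsuk–Ulam method of DeVore et al. (1989). Related bottlenecks are known for sum pooling (Wagstaff et al., 2022) and for state space sequence models (Cooper et al., 2026). Lanthaler and Stuart (2023) bound the *total* number of parameters from below, which is a different quantity from the one studied here.

## 3 Methodology

### 3.1 Problem Formulation

Let $D$ be a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d$, which we embed in $\mathbb R^{2d}$. Let $\mathcal K\subset C(D;\mathbb R^{d_i})$ be compact and let $\mathcal G:\mathcal K\to C(D;\mathbb R^{d_o})$ be continuous. The *error* of an approximation $\Psi$ is $\sup_{u\in\mathcal K}\|\mathcal G(u)-\Psi(u)\|_\infty$.

A convolutional NO with $H$ channels is a map $\Psi=\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal R$, where

$$\mathcal L_\ell(v)(x)=\sigma\Big(W_\ell v(x)+b_\ell+\int_D\kappa_\ell(x-y)v(y)\,dy\Big),\qquad v:D\to\mathbb R^H.$$

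The lifting $\mathcal R(u)(x)=R(u(x),x)$ and the projection $\mathcal Q(v)(x)=Q(v(x))$ are given by shallow networks. We do not count the internal neurons of $R$ and $Q$ as channels. Koren and Lanthaler use one symbol for both numbers, and padding with unused channels recovers their convention.

In all upper bounds, $\kappa_\ell=g_\ell A_\ell$, with a prescribed scalar kernel $g_\ell$ and a matrix $A_\ell$. We write $T_\ell$ for convolution with $g_\ell$ over $D$, assumed bounded on $C(D)$, and put $\bar T=T_L\cdots T_1$.

The activation $\sigma$ is continuous, is not a polynomial, and has a nonzero derivative at some point. We call it a **rectifier** if $\sigma(\lambda t)/\lambda\to t_+:=\max(t,0)$ locally uniformly as $\lambda\to\infty$. ReLU, GELU, SiLU and softplus are rectifiers.

### 3.2 Kernel Families

**Factorized kernels.** Let $D=I^d$, with $I=[0,1]$ or $I=\mathbb T$. A layer is *factorized* if it convolves along a single coordinate axis with an integrable one-dimensional kernel.

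**Fourier kernels.** An FNO kernel is a trigonometric polynomial of degree at most $K$ in each variable. An F-FNO layer uses such one-dimensional kernels along one axis, or sums them over the axes.

**State space kernels.** The spatial layers of SS-NO are factorized, with kernels

$$g(t)=\operatorname{Re}\sum_{k=1}^K c_k^\pm e^{\lambda_k^\pm|t|}\qquad\text{for }\pm t>0. \tag{1}$$

The kernel is *damped* if all $\operatorname{Re}\lambda_k^\pm<0$, and *bidirectional* if neither half vanishes identically. The simplest example is $e^{-|t|}$.

## 4 Theory

**Definition.** The operators $T_1,\dots,T_L$ have a **full field of view** if, for every $x\in D$ and every nonempty relatively open $U\subset D$, some $f\in C(D)$ supported in $U$ satisfies $\bar Tf(x)\neq0$.

On the torus this is the condition of Koren and Lanthaler that $g_L*\dots*g_1$ have full support. On other domains we understand their iterated kernel as the kernel of $\bar T$, with each integral taken over $D$. This is the operator that their linearization argument produces.

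### 4.1 A Width Bound Independent of the Kernels

**Theorem 4.1.** *Let $T_1,\dots,T_L$ have a full field of view. Suppose that $y_1,\dots,y_N\in D$ satisfy*

$$u,u'\in\mathcal K,\quad u(y_j)=u'(y_j)\ \text{for all }j\quad\Longrightarrow\quad\|\mathcal G(u)-\mathcal G(u')\|_\infty<\epsilon. \tag{2}$$

*Then some convolutional NO with these kernels has error less than $\epsilon$. If each $T_\ell$ preserves Lipschitz continuity, one can take*

$$H=3(d+1)d_iN+2d+1.$$

Every sufficiently fine net satisfies (2), because $\mathcal K$ is equicontinuous and $\mathcal G$ is uniformly continuous. The first assertion thus recovers the theorem of Koren and Lanthaler. The Lipschitz condition always holds on the torus. On the cube it holds for all bounded kernels, factorized or not. The bound is unaffected by sign changes or zeros of the kernels. The proof is in Appendix B.

### 4.2 Factorized Architectures of Fixed Width

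**Definition.** Hidden layers with all their weights fixed form a **universal stack**, for output dimension $d_o$, if for all $\mathcal K$, $\mathcal G$ and $\epsilon>0$ there are $R$ and $Q$ giving error less than $\epsilon$.

**Theorem 4.2.** *Let $D=I^d$ with $d\ge2$, and let $\sigma$ be a rectifier. Let $T_1,\dots,T_L$ be factorized with a full field of view. Append a factorized layer $T_{L+1}$ whose axis differs from that of $T_L$. Denote its kernel by $g$, and convolution with $g$ on $C(I)$ by $S$.*

*(a) Suppose that $S$ has dense range, or that $I=[0,1]$ and $g$ is a damped bidirectional state space kernel. Then these kernels admit a universal stack with $H=d_o+7$.*

*(b) Suppose only that $g(t-\cdot)\ne0$ in $L^1(I)$ for every $t\in I$. Assume that the restrictions of all $\mathcal G(u)$ to lines parallel to the last axis lie at distance less than $\epsilon$ from one $N$-dimensional subspace of $C(I;\mathbb R^{d_o})$. Then $H=2N+7$ suffices for error less than $\epsilon$.*

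The first $L$ kernels may be localized, and their axes may come in any order. In particular, SS-NO with the single kernel $e^{-|t|}$ and the axes $1,\dots,d,1$ is universal with $d_o+7$ channels.

The proof is in Appendix C. It uses the fact that a convolution along one axis does not mix parallel lines. One channel can therefore hold any number of features on thin interlaced stripes. A ReLU gate turns the stripes by a right angle whenever the next convolution would mix them. The last layer averages across the stripes, which sums the neurons of an arbitrarily wide network.

### 4.3 A Criterion for Non-Factorized Kernels

Factorization is not the only route to fixed width. Let $D=[0,1]^d$, let $g$ be continuous on $\mathbb R^d$, and let $T$ be convolution with $g$ over $D$.

**Definition.** The kernel $g$ has **independent paths** if, for all $M,N$ and a dense set of $(x_1,\dots,x_M,y_1,\dots,y_N)\in D^{M+N}$, the $MN$ functions $z\mapsto g(x_m-z)g(z-y_j)$ are linearly independent on $D$.

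A full field of view asks that each input point can reach each output point. Independent paths let us weight these connections separately by acting at the intermediate point $z$.

**Theorem 4.3.** *Let $\sigma$ be a rectifier. If $g$ has independent paths and $T$ has dense range in $C(D)$, then three layers with kernel $g$ admit a universal stack with $H=2d_o+3$. The hypotheses hold for Gaussian kernels in every dimension. For $d\ge2$ they hold for all Matérn kernels, including $e^{-|x|}$.*

The proof is in Appendix D.

### 4.4 Lower Bounds and Comparison of Architectures

Let $D=[0,1]^d$, $d_i=d_o=1$ and $s>0$. Let $\mathcal K_s$ be the unit ball of the Hölder space $C^s(D)$, where $C^s$ means $C^{s-1,1}$ for integer $s$. With $\iota(x)=(1-x_1,\dots,1-x_d)$, define

$$\mathcal G_1(u)=u\circ\iota,\qquad \mathcal G_2(u)\equiv\tfrac12\|u-u\circ\iota\|_\infty .$$

Both map $\mathcal K_s$ to itself and are 1-Lipschitz in the supremum norm. The following bounds allow learned matrix-valued kernels and arbitrary continuous $R$, $Q$ and $\sigma$.

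**Theorem 4.4.** *There are $c,\epsilon_0>0$, depending only on $d$ and $s$, such that the following conditions are necessary for error at most $\epsilon<\epsilon_0$ on $\mathcal K_s$.*

*(a) For $\mathcal G_1$ and FNO: $LH(2K+1)^d\ge c\,\epsilon^{-d/s}$.*

*(b) For $\mathcal G_1$ and F-FNO, even with $K$ arbitrary real frequencies: $LH(2K+1)\ge c\,\epsilon^{-1/s}$.*

*(c) For $\mathcal G_1$, $d=1$ and kernels (1) with matrix coefficients: $LHK\ge c\,\epsilon^{-1/s}$.*

*(d) For $\mathcal G_2$ and either one layer with an integrable kernel or at most $d$ factorized layers: $H\ge c\,\epsilon^{-d/s}$.*

The proof is in Appendix E. Part (d) shows that the appended layer in Theorem 4.2 cannot be omitted in general. Part (c), applied to $e^{-|t|}$, shows that dense range alone is not enough in Theorem 4.3.

Now consider all 1-Lipschitz maps $\mathcal K_s\to\mathcal K_s$. Piecewise polynomial interpolation on a grid of spacing $1/n$ has error $O(n^{-s})$ on $\mathcal K_s$. Hence Theorem 4.1 applies with $N=O(\epsilon^{-d/s})$, and Theorem 4.2(b) applies with $N=O(\epsilon^{-1/s})$.

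The resulting worst-case widths are listed below. Here $L$ and $K$ are fixed, $\sigma$ is a rectifier, the kernels are bounded with a full field of view, and factorized layers cycle through the axes. Surplus layers copy their input.

| Architecture | Channels needed |
|---|---|
| Any | $O(\epsilon^{-d/s})$ |
| FNO; any single layer; any $d$ factorized layers | $\Theta(\epsilon^{-d/s})$ |
| F-FNO with $L\ge d+1$; SS-NO with $d=1$ | $\Theta(\epsilon^{-1/s})$ |
| SS-NO with $d\ge2$ and $L\ge d+1$ | at most 8 |
| Gaussian kernel, or Matérn kernel with $d\ge2$; $L\ge3$ | at most 5 |

## 5 Conclusion and Future Work

A full field of view gives the same width guarantee for all regular kernels, and the order of this guarantee cannot be improved in general. Particular kernels do much better. For $d\ge2$, a fixed stack of $d+1$ damped state space layers is universal, while no fixed FNO or F-FNO stack is.

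These results concern the hidden layers in the continuum. The complexity of the target moves into $R$ and $Q$ and into fine spatial structure, so we claim no saving in total parameters or in cost on a fixed grid. We have not characterized all kernels that admit a universal stack, and we do not know whether two layers suffice in Theorem 4.3.

## Appendix A. Preliminaries

We identify operators with functions on $\mathcal K\times D$. We use the theorem of Leshno et al. (1993): shallow networks with a continuous non-polynomial activation are dense in $C(X)$ for every compact $X\subset\mathbb R^k$. It has the following standard consequence.

**Lemma A.1.** *Let $X$ be a compact metric space, and let $\mathcal V\subset C(X)$ be a linear space that contains the constants and separates points. If $\varrho$ is continuous and not a polynomial, then the functions $\varrho\circ v$, $v\in\mathcal V$, span a dense subspace of $C(X)$.*

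*Proof.* The span of the functions $e^v$ is an algebra, dense by Stone–Weierstrass. On the range of each $v$, approximate the exponential by a shallow $\varrho$-network. ∎

A **relaxed network** has arbitrary continuous maps $R,Q$ and layers $v\mapsto\rho_\ell(W_\ell v+A_\ell T_\ell v)$. On each channel, $\rho_\ell$ acts either as the identity, in which case we call the channel *linear*, or as $t\mapsto t_+$. Maps defined on closed sets are extended by Tietze's theorem.

**Lemma A.2.** *A relaxed network with $H$ channels is a uniform limit on $\mathcal K\times D$ of convolutional NOs with the same scalar kernels and $H+1$ channels, if (i) all channels are linear, or (ii) $\sigma$ is a rectifier. In case (ii), the hidden weights of the approximants depend only on $(W_\ell,A_\ell,\rho_\ell)_\ell$.*

*Proof.* All states are bounded on $\mathcal K\times D$, and each $T_\ell$ is bounded. By induction over the layers, locally uniform convergence of the pointwise maps implies uniform convergence of the network. In particular, $R$ and $Q$ can be replaced by shallow networks at the end.

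(i) Choose $t_0$ with $\sigma'(t_0)\ne0$. As in Kidger and Lyons (2020), replace the identity by

$$t\mapsto\frac{\sigma(t_0+ht)-\sigma(t_0)}{h\,\sigma'(t_0)},\qquad h\to0.$$

Store $\sigma(t_0+ht)$ in each channel, and add one channel holding a nonzero constant. The displayed quantity is then a linear function of the stored values. This linear map can be absorbed into $W_{\ell+1}$ and $A_{\ell+1}$, or into $Q$.

(ii) Let the lifting create one more channel with a constant value $B$ exceeding the modulus of all states. Store $v_i+B$ in place of each linear channel $v_i$. Since $B$ is read from the new channel, adding and subtracting it are linear operations whose coefficients do not depend on $B$. The map $t\mapsto t_+$ fixes the shifted channels and the new channel. We obtain a ReLU network with no hidden biases and the same output.

Use its matrices with the activation $\sigma$, the lifting $\lambda R$ and the projection $Q(\cdot/\lambda)$. This amounts to replacing $t_+$ by $\sigma(\lambda t)/\lambda$. Let $\lambda\to\infty$. ∎

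**Lemma A.3.** *If $F:D\to\mathbb R^M\setminus\{0\}$ is Lipschitz, then $PF$ has no zero for some $P\in\mathbb R^{(d+1)\times M}$.*

*Proof.* Let $P$ have independent standard Gaussian entries, and fix $A>0$. Cover $D$ by $O(r^{-d})$ balls of radius $r$ centred in $D$. If $\|P\|\le A$ and $PF$ has a zero, then $|PF(x)|\le A\operatorname{Lip}(F)\,r$ at some centre $x$. Since $\min|F|>0$, this has probability $O(r^{d+1})$ at each centre, and hence $O(r)$ in total. Let $r\to0$ and then $A\to\infty$. ∎

## Appendix B. Proof of the General Width Bound (Theorem 4.1)

We transmit the sample vector $\pi(u)=(u_i(y_j))_{i,j}$ to every point of $D$. A signed kernel can amplify small variations of $u$ near $y_j$ relative to the transmitted value. We remove these variations by quantizing, and repair quantization failures by a median of three, a device also used by Lu et al. (2021).

**Recovery from inexact samples.** The pairs $(u,u')\in\mathcal K^2$ with $\|\mathcal G(u)-\mathcal G(u')\|_\infty\ge\epsilon$ form a compact set, on which $\pi(u)\ne\pi(u')$ by (2). Hence there is $\delta>0$ such that

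$$|\pi(u)-\pi(u')|_\infty\le12\delta\quad\Longrightarrow\quad\|\mathcal G(u)-\mathcal G(u')\|_\infty<\epsilon .$$

Choose finitely many $u^a\in\mathcal K$ whose samples form a $\delta$-net of $\pi(\mathcal K)$. Set

$$\lambda_a(\xi)=\big(7\delta-|\xi-\pi(u^a)|_\infty\big)_+,\qquad F(\xi,x)=\frac{\sum_a\lambda_a(\xi)\,\mathcal G(u^a)(x)}{\max\{\delta,\sum_a\lambda_a(\xi)\}} .$$

If $|\xi-\pi(u)|_\infty\le5\delta$, then some $\lambda_a(\xi)\ge\delta$. So $F(\xi,x)$ is a convex combination of values $\mathcal G(u^a)(x)$ with $|\pi(u^a)-\pi(u)|_\infty\le12\delta$. Therefore

$$|\xi-\pi(u)|_\infty\le5\delta\quad\Longrightarrow\quad|F(\xi,x)-\mathcal G(u)(x)|<\epsilon. \tag{3}$$

**Three quantizers.** For $k=0,1,2$, let $q_k$ be the continuous function with $q_k(2k\delta)=2k\delta$ that has slope 6 on the intervals $[(6n+2k)\delta,(6n+2k+1)\delta]$, $n\in\mathbb Z$, and is constant between them. Then $0\le q_k(t)-t\le5\delta$. All these intervals are at mutual distance at least $\delta$. Thus, on any set of diameter less than $\delta$, at least two of the $q_k$ are constant.

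**Transmission.** By equicontinuity, $y_j$ has an open neighbourhood $U_j$ on which every component of every $u\in\mathcal K$ oscillates by less than $\delta$. By the full field of view and the compactness of $D$, there are $m\in\mathbb N$ and continuous $\phi_j:D\to\mathbb R^m$, supported in $U_j$, such that $f_j=\bar T\phi_j$ has no zero.

This property is stable under small uniform perturbations, so we may take $\phi_j$ Lipschitz. If the $T_\ell$ preserve Lipschitz continuity, Lemma A.3 lets us replace $\phi_j$ by $P_j\phi_j$ and take $m=d+1$.

Let the lifting output $x$ and the vectors $q_k(u_i(x))\phi_j(x)$ for all $i,j,k$. This takes at most $3md_iN+2d$ channels. Layer $\ell$ copies $x$ and applies $T_\ell$ to the other channels. From the final state, a continuous projection can compute

$$\xi_{ijk}=\frac{\big\langle\bar T(q_k(u_i)\phi_j)(x),\,f_j(x)\big\rangle}{|f_j(x)|^2}.$$

For each $(i,j)$, the function $q_k(u_i)$ is constant on $U_j$ for at least two values of $k$. For these, $\xi_{ijk}=q_k(u_i(y_j))$. The median $\xi_{ij}$ over $k$ is therefore within $5\delta$ of $u_i(y_j)$.

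Let the projection output $F(\xi,x)$. By (3) and compactness, this relaxed network has error less than $\epsilon$. Lemma A.2(i) completes the proof. ∎

**Remark.** On the torus, $T_\ell$ commutes with translations and so preserves Lipschitz continuity. On the cube, Lipschitz functions satisfy $\|(1_Dv)(\cdot+h)-1_Dv\|_{L^1}=O(|h|)$, which gives the same conclusion for bounded kernels. For factorized kernels, apply this estimate on each line. The bound in the transverse directions is immediate.

## Appendix C. Proof for Factorized Architectures (Theorem 4.2)

Relabel the axes so that $T_{L+1}$ acts along axis 1 and $T_L$ acts along axis 2.

### C.1 Storing Features on Stripes

Fix $M\in\mathbb N$. For $h\in(0,1)$, choose disjoint closed arcs $\Lambda_1,\dots,\Lambda_M\subset\mathbb R/\mathbb Z$, each of length $(1-h)/M$. Choose continuous $\chi_m:\mathbb R/\mathbb Z\to[0,1]$ with disjoint supports and $\chi_m=1$ on $\Lambda_m$. For $n\in\mathbb N$, define the stripes

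$$\Sigma_m^i=\{x\in D: nx_i\bmod1\in\Lambda_m\}.$$

We write $o(1)$ for a function of $(u,x)$ whose supremum norm satisfies $\lim_{h\to0}\limsup_{n\to\infty}\|\cdot\|_\infty=0$.

Let $w_1,\dots,w_M\in C(\mathcal K\times D)$ be independent of $n$ and $h$. We say that $p=p_{n,h}\in C(\mathcal K\times D)$ **carries $(w_m)$ along axis $i$** if $p$ is bounded uniformly in $n,h$, and $p=w_m+o(1)$ on $\mathcal K\times\Sigma_m^i$ for every $m$.

For a constant $B>0$, define the gate

$$\Gamma(p)=(p+\beta)_+-\beta_+,\qquad\beta(x)=B\Big(2\sum_m\chi_m(nx_1)\chi_m(nx_2)-1\Big).$$

It always satisfies $|\Gamma(p)|\le|p|$.

**Lemma C.1.** *Let $\{i,i'\}=\{1,2\}$, let $p$ carry $(w_m)$ along axis $i$, and let $T$ be factorized.*

*(i) If $T$ does not act along axis $i$, then $Tp$ carries $(Tw_m)$ along axis $i$.*

*(ii) If $T$ acts along axis $i$, then $Tp=\frac1M\sum_mTw_m+o(1)$ on $\mathcal K\times D$.*

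*(iii) If $T$ acts along axis $i$ and $|p|\le B$, then $T\Gamma(p)$ carries $(\frac1MTw_m)$ along axis $i'$.*

*Proof.* (i) Each $\Sigma_m^i$ is a union of the lines over which $T$ integrates, and $T$ is bounded on each line.

(ii) Let $\Lambda_*$ be the complement of the arcs, so that $|\Lambda_*|=h$. With $C$ independent of $n$ and $h$,

$$\Big|p-\sum_m1_{\Lambda_m}(nx_i)w_m\Big|\le o(1)+C\,1_{\Lambda_*}(nx_i).$$

By Fejér's lemma on periodic averaging, $1_\Lambda(n\,\cdot)\to|\Lambda|$ weak-* in $L^\infty(I)$. A bounded weak-* convergent sequence converges uniformly on compact subsets of $L^1(I)$.

Let $g_T$ be the kernel of $T$. As $(u,x)$ ranges over $\mathcal K\times D$, the functions

$$t\mapsto g_T(x_i-t)\,w_m(u,x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_d)$$

form a compact subset of $L^1(I)$, because translation is continuous in $L^1$. So do the functions $|g_T(x_i-\cdot)|$. Hence $T(1_{\Lambda_m}(nx_i)w_m)\to\frac{1-h}{M}Tw_m$ uniformly as $n\to\infty$. The contribution of $\Lambda_*$ has limit superior at most $Ch\|g_T\|_{L^1}$. Let $h\to0$.

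(iii) Fix $m$. On $\Sigma_m^{i'}$, the function $\beta$ equals $\beta_m=B(2\chi_m(nx_i)-1)$. The function $(p+\beta_m)_+-(\beta_m)_+$ equals $p$ on $\Sigma^i_m$ and vanishes on $\Sigma_{m'}^i$ for $m'\ne m$. It therefore carries $(0,\dots,w_m,\dots,0)$ along axis $i$. By (ii), its image under $T$ is $\frac1MTw_m+o(1)$. This image agrees with $T\Gamma(p)$ on $\Sigma_m^{i'}$, which is a union of lines parallel to axis $i$. ∎

### C.2 Reduction to the Range of the Last Layer

**Proposition C.2.** *Let $\eta_1,\dots,\eta_J\in C(I;\mathbb R^{d_o})$ and set*

$$E=\Big\{\sum_{r=1}^J\eta_r\,Sf_r:\ f_r\in C(I)\Big\}.$$

*Suppose that $\operatorname{dist}(\mathcal G(u)(\cdot,z),E)<\epsilon$ for all $u\in\mathcal K$ and $z\in I^{d-1}$. Then error less than $\epsilon$ is attained with $J+6$ channels on the cube and $J+7$ on the torus. The hidden weights depend only on $J$, the domain and the order of the axes.*

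*Proof.* **Continuous selection.** For each $(u,z)$, choose $f\in C(I;\mathbb R^J)$ whose associated element of $E$ is at distance less than $\epsilon$ from $\mathcal G(u)(\cdot,z)$. The same $f$ works in a neighbourhood of $(u,z)$. Take a finite subcover, with functions $f^a$ and a subordinate partition of unity $\lambda_a$. Put $F(u,t,z)=\sum_a\lambda_a(u,z)f^a(t)$. By convexity and compactness,

$$\sup_{\mathcal K\times D}\Big|\mathcal G-\sum_r\eta_r(x_1)\,T_{L+1}F_r\Big|<\epsilon. \tag{4}$$

**Expansion in neurons.** Let $\mathcal V$ consist of the functions $\bar T(\phi\cdot u)(x)+b(x)$, with $\phi\in C(D;\mathbb R^{d_i})$ and $b\in C(D)$. This space separates the points of $\mathcal K\times D$. Distinct values of $x$ are separated by $b$. For equal $x$ and $u\ne u'$, choose $f$ supported in $\{u\neq u'\}$ with $\bar Tf(x)\ne0$, and take $\phi=f\,(u-u')/|u-u'|^2$.

Apply Lemma A.1 with $\varrho(t)=(t+1)_+-t_+$. Round the coefficients to multiples of $1/M'$ for a large integer $M'$, and repeat terms. While preserving (4), we may then assume that each $F_r$ is a finite sum of terms

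$$\pm\frac1{M'}\,\varrho(\psi_m+b_m),\qquad\psi_m=\bar T(\phi_m\cdot u).$$

Number the terms of all the $F_r$ consecutively by $m=1,\dots,M$. Suppose that term $m$ belongs to $F_r$. If its sign is positive, put $b_{m,r}=b_m+1$, and $b_{m,r'}=b_m$ for all other $r'\in\{0,\dots,J\}$. If its sign is negative, interchange these two values. Then

$$F_r=\frac1{M'}\sum_{m=1}^M\big[(\psi_m+b_{m,r})_+-(\psi_m+b_{m,0})_+\big],\qquad r=1,\dots,J. \tag{5}$$

**Transport in one channel.** Choose $i_0\in\{1,2\}$ different from the axis of $T_1$. For $\ell=1,\dots,L$, define

$$(p_\ell,i_\ell)=\begin{cases}(T_\ell\Gamma(p_{\ell-1}),\ 3-i_{\ell-1})&\text{if $T_\ell$ acts along axis }i_{\ell-1},\\ (T_\ell p_{\ell-1},\ i_{\ell-1})&\text{otherwise.}\end{cases}$$

The number $k$ of gated steps depends only on the order of the axes. We start the recursion from

$$p_0=M^k\sum_m\chi_m(nx_{i_0})\,\phi_m\cdot u .$$

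Since $|\Gamma(p)|\le|p|$, all $p_\ell$ are bounded independently of $n$, $h$ and $B$. Choose $B$ larger than this bound.

The index $i_\ell$ always differs from the axis of $T_\ell$, so $i_L=1$. By Lemma C.1(i) and (iii), $p_L$ carries $(\psi_m)$ along axis 1. For $r=0,\dots,J$, set

$$c_r=\sum_m\chi_m(nx_1)b_{m,r},\qquad v_r=(p_L+c_r)_+ .$$

Then $v_r$ carries $((\psi_m+b_{m,r})_+)_m$ along axis 1. Lemma C.1(ii) and (5) give

$$\frac M{M'}\,T_{L+1}(v_r-v_0)=T_{L+1}F_r+o(1). \tag{6}$$

**Counting channels.** The lifting outputs $p_0,\beta,\beta_+,c_0,\dots,c_J$ and $x_1$. This takes $J+5$ channels on the cube, and one more on the torus, where $x_1$ has two coordinates. The layers act as follows, and copy all other channels.

- Layer $\ell<L$ writes $(p_\ell+\beta)_+$ into the first channel if step $\ell+1$ is gated, and writes $p_\ell$ otherwise. In either case the argument of $T_{\ell+1}$ is a fixed linear combination of channels.
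- Layer $L$ replaces each $c_r$ by $v_r$.
- Layer $L+1$ replaces each $v_r$ by $T_{L+1}v_r$.

The projection outputs $\frac M{M'}\sum_r\eta_r(x_1)T_{L+1}(v_r-v_0)$. By (4) and (6), the error is less than $\epsilon$ when $h$ is small and then $n$ is large. All quantities depending on $\mathcal G$, $\mathcal K$ or $\epsilon$ occur only in the lifting and the projection. Lemma A.2(ii) completes the proof. ∎

### C.3 Damped State Space Kernels

**Lemma C.3.** *Let $I=[0,1]$ and let $g$ be damped and bidirectional. If a finite signed measure $\mu$ on $I$ annihilates the range of $S$ and vanishes on a nonempty open interval, then $\mu=0$.*

*Proof.* Let $g_+$ and $g_-$ be the analytic extensions to $\mathbb R$ of the two halves of (1). The exponents of $g_+$ have negative real parts, and those of $g_-$ have positive real parts. Hence $g_-$ and any translate of $g_+$ are linearly independent on every interval.

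Choose a nonzero real polynomial $P$ with $P(\partial)g_\pm=0$. The distribution $P(\partial)g$ is supported at the origin, so it equals $P_0(\partial)\delta_0$ for a polynomial $P_0$. We have $P_0\ne0$, since otherwise $g$ would be analytic and $g_+=g_-$.

For $f\in C_c^\infty(0,1)$, it follows that $S(P(\partial)f)=P_0(\partial)f$. Thus $P_0(-\partial)\mu=0$ on $(0,1)$, and $\mu$ has an analytic density there. This density vanishes on an interval, and hence everywhere. So $\mu=a\delta_0+b\delta_1$. Annihilation now reads $a\,g_-(-t)+b\,g_+(1-t)=0$ on $(0,1)$, which forces $a=b=0$. ∎

### C.4 Completion of the Proof

**Part (a).** By Proposition C.2, it suffices to make $E$ dense. If $S$ has dense range, take $J=d_o$ and let $\eta_r$ be the standard basis vectors.

For a damped bidirectional kernel, add one function $\eta_{d_o+1}=(\zeta_1,\dots,\zeta_{d_o})$. Here the $\zeta_r$ are nonzero continuous functions with disjoint supports in $(0,\frac12)$. Suppose that $(\mu_1,\dots,\mu_{d_o})$ annihilates $E$. Then each $\mu_r$ annihilates the range of $S$, and so does $\sum_r\zeta_r\mu_r$.

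The latter measure vanishes on $(\frac12,1)$, so it is zero by Lemma C.3. Therefore $\mu_r$ vanishes on $\{\zeta_r\ne0\}$, and Lemma C.3 gives $\mu_r=0$. By Hahn–Banach, $E$ is dense. The width is $J+6=d_o+7$.

**Part (b).** For every $t\in I$, there is a smooth $f$, compactly supported in the interior of $I$, with $Sf(t)\ne0$. The function $Sf$ is then smooth. By compactness and Lemma A.3 in dimension one, there is $f=(f_1,f_2)$ such that $Sf$ has no zero.

Let $e_1,\dots,e_N$ span the given subspace. Take the $2N$ functions $\eta_{k,a}=e_k\,Sf_a/|Sf|^2$, $a=1,2$. Then $e_k=\sum_a\eta_{k,a}Sf_a\in E$, and Proposition C.2 applies. ∎

## Appendix D. Proof for Non-Factorized Kernels (Theorem 4.3)

All approximations below are uniform in $(u,x)$. They are made in the stated order, and each can be made as accurate as desired.

**Expansion in neurons.** Since $T$ has dense range, the translates $g(\cdot-z)$, $z\in D$, span a dense subspace of $C(D)$. Apply Lemma A.1 on $\mathcal K$, with $\varrho(t)=t_+$ and the affine functions of finitely many point values. Products of functions of $u$ and functions of $x$ span a dense subspace of $C(\mathcal K\times D)$. Hence the $r$-th component of $\mathcal G$ is approximated by $G_r^+-G_r^-$, where

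$$G_r^\pm(u,x)=\sum_{m\in\mathcal M_r^\pm}\Big(\sum_{j=1}^Na_{mj}\xi_j(u)+b_m\Big)_+g(x-x_m),\qquad\xi_j(u)=u_{i(j)}(y_j).$$

The index sets $\mathcal M_r^\pm$ are finite and disjoint.

By equicontinuity we may move the points $x_m,y_j$ slightly. Linear independence is an open condition on these points. We may therefore assume that they are distinct interior points and that the functions $g(x_m-\cdot)g(\cdot-y_j)$ are independent.

**Realizing the matrix.** By independence, there are $\gamma>0$ and $\alpha\in C(D)$ with $|\alpha|\le1$ such that

$$\gamma\int_Dg(x_m-z)\,\alpha(z)\,g(z-y_j)\,dz=a_{mj}\qquad\text{for all }m,j.$$

Let $\phi_j\ge0$ be narrow continuous bumps of integral one at $y_j$. Put $p_0=\gamma\sum_j\phi_ju_{i(j)}$ and $p_1=Tp_0$. Then $p_1$ approximates $\gamma\sum_j\xi_jg(\cdot-y_j)$. Thus $T(\alpha p_1)(x_m)$ approximates $\sum_ja_{mj}\xi_j$.

Next, $\alpha$ is a weak-* limit of functions $\theta$ with values $\pm1$. To construct them, split each cube of a fine grid into two slabs so that $\theta$ and $\alpha$ have the same integral over the cube. The functions $g(x-\cdot)p_1(u,\cdot)$ form a compact subset of $L^1(D)$, so $T(\theta p_1)$ approximates $T(\alpha p_1)$.

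Choose $B>\sup|p_1|$ and a continuous $\beta$ equal to $B\theta$ outside a set of small measure. The function $|p_1+\beta|-|\beta|$ equals $\theta p_1$ outside this set, and is bounded by $B$ everywhere. Consequently

$$p_2:=T\big(|p_1+\beta|-|\beta|\big)=T\big(2(p_1+\beta)_+-p_1\big)-2T\beta_+ \tag{7}$$

has values $p_2(u,x_m)$ approximating $\sum_ja_{mj}\xi_j(u)$.

**Placing the neurons.** For small $\rho>0$, choose continuous functions $c_r^\pm$, bounded uniformly in $\rho$, as follows. For $m\in\mathcal M_r^\pm$, let $c_r^\pm=b_m$ on the ball of radius $\rho$ about $x_m$. Outside the concentric balls of radius $\rho+\rho^2$, let $c_r^\pm=-\sup|p_2|$. If $V_\rho$ is the volume of a ball of radius $\rho$, then

$$V_\rho^{-1}\,T\big[(p_2+c_r^\pm)_+\big](x)\longrightarrow\sum_{m\in\mathcal M_r^\pm}\big(p_2(u,x_m)+b_m\big)_+\,g(x-x_m)$$

uniformly as $\rho\to0$. The limit approximates $G_r^\pm$.

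**Counting channels.** The lifting outputs $p_0$, $\beta$ and the $2d_o$ functions $c_r^\pm-2T\beta_+$. Layer 1 replaces the first two channels by $p_1$ and $(p_1+\beta)_+$. By (7), layer 2 can replace the remaining channels by $(p_2+c_r^\pm)_+$. Layer 3 applies $T$. The projection takes differences and divides by $V_\rho$. The hidden weights depend only on $d_o$, so Lemma A.2(ii) gives a universal stack with $2d_o+3$ channels.

**The examples.** Gaussian and Matérn kernels have positive integrable Fourier transforms. If a measure $\mu$ on $D$ annihilates the range of $T$, then $\iint g(x-y)\,d\mu(x)\,d\mu(y)=0$. Hence $\int\hat g\,|\hat\mu|^2=0$ and $\mu=0$. So $T$ has dense range.

For $g(x)=e^{-a|x|^2}$, the path functions are nonzero multiples of $e^{-2a|z|^2}e^{2a(x_m+y_j)\cdot z}$. They are independent whenever the sums $x_m+y_j$ are distinct.

A Matérn kernel, $|x|^\nu K_\nu(|x|)$ with $\nu>0$ up to scaling, is continuous and is real analytic away from the origin. It is not analytic at the origin along any line. These properties imply independent paths when $d\ge2$. Take pairwise distinct interior points, and suppose that

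$$\sum_jh_j(z)\,g(z-y_j)=0\ \text{ on }D,\qquad h_j(z)=\sum_mc_{mj}\,g(x_m-z).$$

Near $y_j$, the function $h_j$ and all summands with other indices are analytic. If $h_j$ did not vanish identically near $y_j$, then on some line through $y_j$ the function $g(\cdot-y_j)$ would be a continuous quotient of analytic functions of one variable. It would then be analytic at $y_j$ along that line, a contradiction.

So $h_j$ vanishes near $y_j$, and hence on the connected set $\mathbb R^d\setminus\{x_1,\dots,x_M\}$. The singularity at $x_m$ now forces $c_{mj}=0$. ∎

## Appendix E. Proof of the Lower Bounds (Theorem 4.4)

We use the Borsuk–Ulam theorem in the following form. If $k<N$, then every continuous map from $\{\xi\in\mathbb R^N:|\xi|_\infty=1\}$ to $\mathbb R^k$ takes the same value at some pair $\pm\xi$.

Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\varphi\le1=\varphi(0)$. Let $Y=\{\frac{2k-1}{4n}:1\le k\le n\}^d$, and define

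$$u_\xi(x)=c_0n^{-s}\sum_{y\in Y}\xi_y\,\varphi(2n(x-y)),\qquad\xi\in[-1,1]^Y.$$

The bumps have disjoint supports in $(0,\frac12)^d$. For a suitable $c_0=c_0(d,s)>0$, all functions $u_\xi+u_\zeta\circ\iota$ lie in $\mathcal K_s$. Let $n$ be the largest integer with $c_0n^{-s}>2\epsilon$. For small $\epsilon$, it is comparable to $\epsilon^{-1/s}$.

**Parts (a)–(c).** Let $X=\iota(Y)$. Suppose that $\Psi(u_\xi)|_X$ is determined by $k$ real numbers depending continuously on $\xi$. If $k<n^d$, then $\Psi(u_\xi)=\Psi(u_{-\xi})$ on $X$ for some $\xi$ with $|\xi|_\infty=1$. But $\mathcal G_1(u_\xi)$ and $\mathcal G_1(u_{-\xi})$ differ by $2c_0n^{-s}>4\epsilon$ at a point of $X$. Hence $k\ge n^d$.

Since $u_\xi=0$ on $X$, the output on $X$ is determined by the convolution terms of all layers restricted to $X$.

(a) Each component of each convolution term is a trigonometric polynomial of degree at most $K$ in each variable. We can take $k=LH(2K+1)^d$.

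(b) For each axis, $X$ is covered by $n^{d-1}$ parallel lines. On each of them, each component of the convolution along that axis lies in a fixed space of dimension at most $2K+1$. We can take $k=dLH(2K+1)n^{d-1}$.

(c) Let $v_\ell$ be the hidden states. The input vanishes on $[\frac12,1]$. By induction over the layers, the states there are determined by the functions

$$x\mapsto\int_0^{1/2}\kappa_\ell(x-y)\,v_{\ell-1}(y)\,dy,\qquad x\in[\tfrac12,1].$$

Each component lies in the span of the real and imaginary parts of the $K$ exponentials $e^{\lambda^+x}$ of that layer. We can take $k=2LHK$.

**Part (d).** There is an axis $j$ along which none of the first $L-1$ layers acts. On each hyperplane $\{x_j=t\}$, the state entering the last layer therefore depends only on the input on that hyperplane.

For the input $u_\xi+u_\zeta\circ\iota$, this state depends only on $\xi$ where $x_j<\frac12$, and only on $\zeta$ where $x_j\ge\frac12$. At the centre $x^*$ of the cube, the last pre-activation thus has the form $m(\xi)+m'(\zeta)$, with $m$ continuous and $\mathbb R^H$-valued.

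If $H<n^d$, choose $\xi$ with $|\xi|_\infty=1$ and $m(\xi)=m(-\xi)$. The inputs $u_\xi+u_\xi\circ\iota$ and $u_{-\xi}+u_\xi\circ\iota$ give the same output at $x^*$. Their images under $\mathcal G_2$ are $0$ and $c_0n^{-s}>2\epsilon$, a contradiction. Hence $H\ge n^d$. ∎
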